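# A Short Proof of the Three-Piece Theorem for the Projected Perspective Reformulation of CTA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Controlled tabular adjustment (CTA) protects a confidential cell of a statistical table by moving its value far enough either up or down. With the Euclidean distance, convexifying the cost of this choice and eliminating its binary variable leaves a function of two variables. Castro, Frangioni and Gentile showed by a nested case analysis that this function has at most three conic-quadratic pieces, and that it is a single square when the upward and downward ranges coincide. We derive their theorem, with all its explicit formulae, from one identity and one exchange argument. The proof takes no derivatives and does not list the orderings of the bounds. It applies to any positive weight and any two nonempty compact ranges of nonnegative deviations, including those with zero protection levels.

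**keywords** Perspective Reformulation, Convex Envelope, Semicontinuous Variables, Controlled Tabular Adjustment

## 1 Introduction

A statistical table can reveal information about a single respondent even though it only contains aggregates. *Controlled Tabular Adjustment* (CTA) prevents this by publishing a nearby table in which each sensitive cell has been raised or lowered by at least a prescribed amount. When nearness is measured in the $L_2$ norm, the result is a Mixed Integer Quadratic Problem in which each sensitive cell has an upward deviation $z^+$, a downward deviation $z^-$, and a binary variable $y$ that selects one of them.

The continuous relaxation of such a model can be strengthened by the *Perspective Reformulation*, which replaces the cost of each cell with its convex envelope (Ceria and Soares 1999, Tawarmalani and Sahinidis 2002, Frangioni and Gentile 2006). For a single semicontinuous variable, Frangioni et al. (2011) went on to minimize the envelope over $y$ in closed form. Castro et al. (2014, Theorem 1) did the same for the pair of variables arising in CTA. Their projected function has at most three pieces and is bounded below by a multiple of $(z^++z^-)^2$, the objective of the model that most often performed best in their experiments.

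Their proof, the only one we know of, solves a stationarity equation in $y$ and compares the relevant root with four bounds on $y$. Each comparison yields two inequalities, and the data decide which of the two dominates. The outcomes are then assembled for six arrangements of the data.

In this paper we look instead at the two deviations, one upward and one downward, that a fractional solution mixes. Their mean does not depend on $y$, so minimizing the cost amounts to minimizing their variance. They should therefore be moved toward each other until they meet, or the larger reaches its lower bound, or the smaller reaches its upper bound. These three outcomes are the three pieces.

The ingredients are not new. The theorem and its formulae are due to Castro et al. (2014), who also use the two deviations to compute the envelope, though not to project it. Our identity is the equality case of the variance bound of Bhatia and Davis (2000). Equalizing two ratios until a bound intervenes is the standard exchange argument of resource allocation; see, e.g., Schoot Uiterkamp et al. (2020). In the absence of bounds, the result is the known variational formula for the $L_1$ norm; see McDonald et al. (2016, Section 2). Our contribution is the proof obtained by combining these ideas, which does not rely on any of the cited results.

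## 2 Formulation for a sensitive cell

The theorem concerns one cell, so the relations of the table play no role. The data are a weight $w>0$, *protection levels* $u$ and $l$, and finite bounds $\bar u$ and $\bar l$, with $0\le u\le\bar u$ and $0\le l\le-\bar l$. (For $w=0$ all costs vanish.) The upward and downward ranges are

$$I=[u,\bar u],\qquad J=[l,-\bar l],$$

and the deviations $z=(z^+,z^-)$ must satisfy the *bound constraints*

$$uy\le z^+\le\bar uy,\qquad l(1-y)\le z^-\le-\bar l(1-y).\tag{1}$$

Let $f(z,y)=w(z^+-z^-)^2$ if (1) holds and $y\in\{0,1\}$, and $f(z,y)=+\infty$ otherwise. Writing $\overline{co}f$ for the closed convex envelope, the *projected function* is

$$g(z)=\min\{\,\overline{co}f(z,y)\ :\ y\in[0,1]\,\}.$$

Call $(y,\alpha,\beta)\in[0,1]\times I\times J$ a *splitting* of $z$ if

$$z^+=y\alpha,\qquad z^-=(1-y)\beta.$$

Thus (1) is expressed by $\alpha\in I$ and $\beta\in J$. The epigraph of $f$ is the union of two convex sets, one at $y=1$ and one at $y=0$, each of which is a compact set plus the upward ray. Its convex hull is therefore closed, and consists of the combinations of one point from each set with weights $y$ and $1-y$. Hence

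$$g(z)=w\,\min\{\,y\alpha^2+(1-y)\beta^2\ :\ (y,\alpha,\beta)\text{ is a splitting of }z\,\}.\tag{2}$$

The domain of $g$ is the polygon $D=\operatorname{conv}\big((I\times\{0\})\cup(\{0\}\times J)\big)$.

## 3 The pieces of the projected function

Set

$$s=z^++z^-,\qquad m=\max\{l,u\},\qquad M=\min\{\bar u,-\bar l\}.$$

In the terminology of Castro et al. (2014), the cell is *reasonably balanced* if $m<M$, and *totally symmetric* if $I=J$.

For $t\in\{m,M\}$, let $z_t$ be the variable to which that bound belongs. That is, $z_m=z^+$ if $u\ge l$ and $z_m=z^-$ otherwise, while $z_M=z^+$ if $\bar u\le-\bar l$ and $z_M=z^-$ otherwise. For $t>0$ define

$$\phi_t(z)=t\,z_t+\frac{(s-z_t)^2}{1-z_t/t}\qquad(z_t\le t),\tag{3}$$

with the usual conventions $0/0=0$ and $c/0=+\infty$ for $c>0$. This function is conic-quadratic, since $v\ge\phi_t(z)$ is the rotated second-order cone constraint $(s-z_t)^2\le(v-tz_t)(1-z_t/t)$ with both factors nonnegative.

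**Theorem 1** (Castro et al. 2014). *Under the assumptions of Section 2, the following statements hold on $D$.*

*(i) The function $g$ is piecewise-conic-quadratic with at most three pieces. Specifically, if $M>0$ and $m\le M$, then*

$$g(z)=w\begin{cases}\phi_m(z)&\text{if }s<m\\ s^2&\text{if }m\le s\le M\\ \phi_M(z)&\text{if }s>M.\end{cases}\tag{4}$$

*If $0<M<m$, then*

$$g(z)=w\begin{cases}\phi_m(z)&\text{if }z_m/m+z_M/M\le1\\ \phi_M(z)&\text{if }z_m/m+z_M/M\ge1.\end{cases}\tag{5}$$

*If $M=0$, then $g(z)=ws\max\{m,s\}$.*

*(ii) Relaxing the bound constraints (1), i.e., allowing all $\alpha,\beta\ge0$ in (2), gives the lower approximation $ws^2\le g(z)$.*

*(iii) For a reasonably balanced cell, $g$ consists of the three pieces in (4), except that the first region is empty if $l=u$ and the last is empty if $\bar u=-\bar l$. Apart from these exceptions, all three regions have nonempty interior and carry different formulae.*

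*(iv) For a totally symmetric cell, $g(z)=ws^2$.*

The original statement says that a reasonably balanced cell has "exactly three pieces". This has to be read as counting the branches of (4), degenerate or not, because such a cell may also be totally symmetric. Part (iii) makes the count precise. Writing out $m$ and $M$ in (4) and (5) gives the six formulae of the original proof. Our proof is in the Appendix.

## 4 Conclusions

The projected cost of a sensitive cell is $w$ times the sum of $(z^++z^-)^2$ and the smallest variance of a splitting. In the central piece this variance is zero, and in each of the other two a bound keeps the deviations apart. Only the larger lower bound or the smaller upper bound can do so. This explains why four bounds produce at most two conic pieces besides the square, and why their orderings need not be listed.

## Appendix. Proof of Theorem 1.

By scaling we may take $w=1$. Every splitting has $y\alpha+(1-y)\beta=s$, so $s$ lies between $\alpha$ and $\beta$. The equation $x^2=(\alpha+\beta)x-\alpha\beta$ holds at $x=\alpha$ and at $x=\beta$. Averaging it with weights $y$ and $1-y$ gives

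$$y\alpha^2+(1-y)\beta^2=s^2+(\alpha-s)(s-\beta).\tag{6}$$

The last product is nonnegative. Without bounds it can be made zero by taking $\alpha=\beta=s$ and $y=z^+/s$ (any $y$ if $s=0$). This proves (ii).

**The exchange argument.** Fix $z\in D$. By compactness, we can choose among the optimal splittings one with smallest $|\alpha-\beta|$. We claim that it satisfies one of

$$\text{(L)}\ \ s<m=\max\{\alpha,\beta\},\qquad\text{(C)}\ \ \alpha=\beta=s\in[m,M],\qquad\text{(H)}\ \ s>M=\min\{\alpha,\beta\}.$$

If $\alpha=\beta$, the common value is $s$ and lies in $I\cap J$, which is (C). Otherwise we may assume $\alpha>\beta$, since the problem is unchanged when $(z^+,I,\alpha,y)$ and $(z^-,J,\beta,1-y)$ are interchanged. Then

$$s<\alpha=u\qquad\text{or}\qquad s>\beta=-\bar l.\tag{7}$$

Indeed, if $0<y<1$ then $\beta<s<\alpha$. Increasing $y$ slightly with $z$ fixed lowers $\alpha=z^+/y$ and does not lower $\beta=z^-/(1-y)$, so it strictly reduces (6). By optimality this move must be blocked, which means $\alpha=u$ or $\beta=-\bar l$. If $y=0$, then $s=\beta<\alpha$ and $\alpha$ affects neither $z$ nor the cost, so the minimality of $\alpha-\beta$ forces $\alpha=u$. Likewise, $y=1$ forces $s=\alpha>\beta=-\bar l$.

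In the first alternative of (7) we have $u=\alpha>\beta\ge l$, so (L) holds with $z_m=z^+$. In the second we have $-\bar l=\beta<\alpha\le\bar u$, so (H) holds with $z_M=z^-$. This proves the claim.

**The pieces.** Under (C) the cost is $s^2$. Under (L) or (H), the deviation associated with $z_t$ equals $t$, for $t=m$ or $t=M$ respectively. If $t>0$, its weight in the splitting is then $z_t/t$. As the cost is $(z^+)^2/y+(z^-)^2/(1-y)$, it equals $\phi_t(z)$. Thus, for $M>0$, the value $g(z)$ is always one of $\phi_m(z)$, $s^2$ and $\phi_M(z)$.

**The regions.** If $M>0$ and $m\le M$, the conditions on $s$ in (L), (C) and (H) are mutually exclusive, and (4) follows.

If $0<M<m$, then (C) is impossible, and by symmetry we may assume $\alpha\le\bar u=M<m=l\le\beta$. The quantity

$$\frac{z^+}{M}+\frac{z^-}{m}=y\,\frac{\alpha}{M}+(1-y)\,\frac{\beta}{m}$$

is at most 1 under (L), where $\beta=m$, and at least 1 under (H), where $\alpha=M$. When it equals 1, (3) gives $\phi_m(z)=\phi_M(z)=Mz^++mz^-$. This proves (5).

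If $M=0$, say $J=\{0\}$, then $s=y\alpha$ and the cost is $s\alpha$. The smallest admissible $\alpha$ is $\max\{u,s\}=\max\{m,s\}$, which completes (i).

Finally, the range of $s$ on $D$ is $[\min\{l,u\},\max\{\bar u,-\bar l\}]$. Hence $s<m$ occurs if and only if $l\ne u$, and $s>M$ occurs if and only if $\bar u\ne-\bar l$. For a totally symmetric cell only (C) remains, which proves (iv). If $m<M$, both $I$ and $J$ have positive length, so $D$ is a two-dimensional convex polygon and each nonempty region in (4) has nonempty interior. The formulae on these regions are different rational functions, since $s^2$ has no poles and $\phi_t$ has its poles along the line $z_t=t$. This proves (iii). ∎

## References

Bhatia, R., C. Davis. 2000. A better bound on the variance. *Amer. Math. Monthly* **107**(4) 353–357.

Castro, J., A. Frangioni, C. Gentile. 2014. Perspective reformulations of the CTA problem with $L_2$ distances. *Oper. Res.* **62**(4) 891–909.

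Ceria, S., J. Soares. 1999. Convex programming for disjunctive convex optimization. *Math. Prog.* **86** 595–614.

Frangioni, A., C. Gentile. 2006. Perspective cuts for a class of convex 0–1 mixed integer programs. *Math. Prog.* **106**(2) 225–236.

Frangioni, A., C. Gentile, E. Grande, A. Pacifici. 2011. Projected perspective reformulations with applications in design problems. *Oper. Res.* **59**(5) 1225–1232.

McDonald, A.M., M. Pontil, D. Stamos. 2016. New perspectives on $k$-support and cluster norms. *J. Mach. Learn. Res.* **17**. arXiv:1512.08204.

Schoot Uiterkamp, M.H.H., M.E.T. Gerards, J.L. Hurink. 2020. On a reduction for a class of resource allocation problems. arXiv:2008.11829.

Tawarmalani, M., N.V. Sahinidis. 2002. Convex extensions and envelopes of lower semi-continuous functions. *Math. Prog.* **93**.
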